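\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\col}[1]{{\bullet #1}}

\begin{document}

\title{Dividing Chances Object by Object:\\ A Characterization with Independent Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the division of the chances of $n$ objects among $n$ agents, each of whom ranks lotteries by their $\ell^1$ distance from an ideal lottery. Ramezanian (2024) showed that six properties force a mechanism to be welfare equivalent to the uniform rule for dividing chances (URC): strategy proofness, efficiency, replacement monotonicity, non-bossiness, in-betweenness and anonymity. We determine all mechanisms with the first three properties. They are exactly the efficient mechanisms that ration each over-demanded object separately, by individual caps that depend only on the others' demands for that object and weakly fall as those demands rise. All of them are non-bossy and group strategy proof. It follows that non-bossiness and in-betweenness can both be deleted from the characterization of URC, and that anonymity can be weakened to equal welfare for agents who want the same object with certainty. For every $n\geq3$ we also construct an envy free mechanism that has all of the six properties except replacement monotonicity and is not welfare equivalent to URC. For $n\geq 3$, a subset of the six properties forces welfare equivalence to URC if and only if it contains strategy proofness, efficiency, replacement monotonicity and anonymity.
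\end{abstract}

\noindent\textbf{MSC2020 Subject Classification}: 91B32, 91B03, 91B68

\noindent\textbf{Keywords}: Fair Division, Random Matching, Ideal Lotteries, Uniform Rule, Replacement Monotonicity.

\section{Introduction}\label{sec:intro}

Every morning a hospital sends three nurses to three wards $a$, $b$ and $e$, one to each. Nurse 1 likes to alternate between the first two wards, while her colleagues would stay in ward $a$ if they could. Their ideal frequencies are
\begin{equation}\label{eq:nurses}
c_1=(a:\tfrac13,\ b:\tfrac23,\ e:0),\qquad c_2=c_3=(a:1,\ b:0,\ e:0).
\end{equation}
Only ward $a$ is requested too often. The hospital could put the same ceiling of $1/3$ on everybody's time there. It could also reason that nurse 1 is already well served by ward $b$, and give her less of ward $a$. The first policy treats the wards separately and the second links them. We ask which requirements on a mechanism rule out such links.

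This is an instance of the division problem of chances of Ramezanian, 2024 \cite{Ram}. Agents report ideal lotteries, a mechanism returns a bistochastic matrix, and each agent wants her row to be close to her ideal in $\ell^1$ distance. The \textbf{URC mechanisms} proposed there follow the first policy. They divide each over-demanded object by the uniform rule, grant all requests for the other objects, and then hand out the remainder. The main result of \cite{Ram} (Theorem 4.4 and Remark 4.5 there) is that every strategy proof, efficient, replacement monotonic, non-bossy, in-between and anonymous (or envy free) mechanism gives each agent the same welfare as URC. Whether all six properties are needed is not settled there.

The closest later work is Kawase, Suksompong, Sumita and Yokoi, 2026 \cite{KSSY}. Their water filling mechanism has the same first phase as URC, and they prove that it is group strategy proof. Their quadratic programming (QP) mechanism is strategy proof, efficient, anonymous and envy free, yet not welfare equivalent to URC, which answers a question of \cite{Ram}. Hence replacement monotonicity, non-bossiness and in-betweenness cannot all be dropped. This does not tell us which of them matter, because QP violates both of the first two (Example~\ref{ex:QP}).

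For a single commodity, the uniform rule is characterized by strategy proofness, efficiency and a symmetry condition (Sprumont, 1991 \cite{Spr}; Ching, 1994 \cite{Ching}). With replacement monotonicity in place of symmetry one obtains the sequential allotment rules (Barber\`a, Jackson and Neme, 1997 \cite{BJN}). Mass\'o and Neme, 2007 \cite{MN} connect a weak form of that property to manipulation by groups. For several commodities and rich preference domains, the commodity-wise uniform rule has been characterized with the help of non-bossiness (Morimoto, Serizawa and Ching, 2013 \cite{MSC}), and with the help of replacement monotonicity imposed on the amounts of each commodity (Bonifacio, 2025 \cite{Bon}). These theorems do not apply to chances. Here each agent's shares must add up to one, and there is only one preference for each peak. Moreover, the replacement monotonicity of \cite{Ram} restricts only overall welfare, and only between profiles with the same over-demanded objects.

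Working in the model of \cite{Ram} and with its definitions, we prove three results.
\begin{itemize}
\item A mechanism is strategy proof, efficient and replacement monotonic if and only if it is efficient and divides each over-demanded object by a one-object \emph{cap rule} that sees only the demands for that object (Theorem~\ref{thm:structure}). No fairness property is assumed, and the description is exact rather than up to welfare equivalence. Non-bossiness and group strategy proofness follow.
\item If in addition agents who want the same object with certainty are equally well off, then every one of these cap rules is the uniform rule (Theorem~\ref{thm:URC}). Thus the main theorem of \cite{Ram} holds without non-bossiness and in-betweenness, and under a condition weaker than both anonymity and envy freeness.
\item For every $n\geq 3$, replacement monotonicity is indispensable even if the other five properties and envy freeness are all kept (Theorem~\ref{thm:transfer}). In particular non-bossiness cannot play the role it has in \cite{MSC}. For $n\geq3$, the six properties contain exactly one minimal subset that forces welfare equivalence to URC (Corollary~\ref{cor:subsets}).
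\end{itemize}

Section~\ref{sec:model} recalls the model and the properties. Section~\ref{sec:caps} introduces cap rules, and Section~\ref{sec:char} contains the characterizations. Section~\ref{sec:logic} shows that the remaining properties are independent, and Section~\ref{sec:concl} lists some open questions. Examples and most proofs are in Appendix~\ref{sec:app}.

\section{Model}\label{sec:model}

There are a set $N$ of agents and a set $A$ of objects, with $|N|=|A|=n\geq2$. A \emph{profile} $c=(c_i)_{i\in N}$ lists an ideal lottery $c_i\in\Delta(A)$ for each agent. We view it as a matrix with rows $c_i$ and columns $c_{\col o}=(c_{io})_{i\in N}$. Agent $i$ weakly prefers $p$ to $q$, written $p\succeq_{c_i}q$, if $\dd(c_i,p)\leq\dd(c_i,q)$, where $\dd(p,q)=\sum_o|p_o-q_o|$. Indifference is written $\equiv_{c_i}$. We work with the \emph{loss} $L=\dd/2$ and the \emph{overlap} $u=1-L$. For lotteries $p,q$,
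\[
L(p,q)=\sum_o(p_o-q_o)^+=\sum_o(q_o-p_o)^+,\qquad u(p,q)=\sum_o\min(p_o,q_o).
\]

A \emph{mechanism} $\mu$ assigns to each profile a \emph{random matching}, that is, a bistochastic matrix $\mu(c)$. Its rows are denoted $\mu_i(c)$, and we put $\ell_i(c)=L(c_i,\mu_i(c))$. Two mechanisms are \emph{welfare equivalent} if they have the same functions $\ell_i$.

\begin{itemize}
\item \textbf{Strategy Proofness}: $\mu_i(c)\succeq_{c_i}\mu_i(c'_i,c_{-i})$ for all $c$, $i$ and $c'_i$.
\end{itemize}
With the triangle inequality, strategy proofness gives
\begin{equation}\label{eq:lip}
\ell_i(c'_i,c_{-i})\ \leq\ L(c'_i,\mu_i(c))\ \leq\ L(c'_i,c_i)+\ell_i(c).
\end{equation}
A mechanism is \emph{group strategy proof} if no joint misreport makes all members of a coalition weakly better off and one of them strictly better off.

\subsection{Efficiency}

An object $o$ is in \emph{excess demand}, \emph{unanimous}, or in \emph{excess supply} according as $\sum_ic_{io}$ is greater than, equal to, or less than $1$. The objects in excess demand form the set $ED(c)$. A random matching is \emph{efficient} at $c$ if no other one makes everybody weakly better off and somebody strictly better off. A mechanism is efficient if all its outcomes are. The following is the only earlier result that our proofs use.

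\begin{proposition}[{\cite[Proposition 2.2]{Ram}}]\label{prop:same}
A random matching $P$ is efficient at $c$ if and only if it is \emph{same-sided}: $P_{\col o}\leq c_{\col o}$ for $o\in ED(c)$, and $P_{\col o}\geq c_{\col o}$ for $o\notin ED(c)$.
\end{proposition}

Inequalities between vectors or matrices are entrywise. For an efficient mechanism we get
\begin{equation}\label{eq:loss}
\ell_i(c)=\sum_{o\in ED(c)}\bigl(c_{io}-\mu_{io}(c)\bigr),\qquad
\sum_{i}\ell_i(c)=\sum_{o\in ED(c)}\Bigl(\sum_ic_{io}-1\Bigr),
\end{equation}
and
\begin{equation}\label{eq:resid}
\mu_{io}(c)\leq 1-\sum_{j\neq i}c_{jo}\qquad\text{for }o\notin ED(c).
\end{equation}

\subsection{Replacement Monotonicity, Non-Bossiness, In-Betweenness}

The next three properties are those of \cite{Ram}. Each is required for all profiles $c$ and $c'=(c'_i,c_{-i})$. A lottery is \emph{between} $p$ and $q$ if each of its coordinates lies between the corresponding coordinates of $p$ and $q$.
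\begin{itemize}
\item \textbf{Replacement Monotonicity}: if $ED(c')=ED(c)$, $c'_{io}\leq c_{io}$ for all $o\in ED(c)$, and $\mu_i(c)\succeq_{c_i}\mu_i(c')$, then $\ell_j(c')\leq\ell_j(c)$ for all $j\neq i$.
\item \textbf{Non-Bossiness}: if $\mu_{io}(c')=\mu_{io}(c)$ for all $o\in ED(c)$, then $\mu_{\col o}(c')=\mu_{\col o}(c)$ for all $o\in ED(c)$.
\item \textbf{In-Betweenness}: if $c'_i$ is between $c_i$ and $\mu_i(c)$, then for each $o$, $c'_{io}\leq c_{io}$ implies $\mu_{io}(c')\leq\mu_{io}(c)$, and $c'_{io}\geq c_{io}$ implies $\mu_{io}(c')\geq\mu_{io}(c)$.
\end{itemize}
Under strategy proofness, the third hypothesis of replacement monotonicity holds automatically.

\subsection{Anonymity, Envy Freeness, Weak Equal Treatment}

\begin{itemize}
\item \textbf{Anonymity}: if $H$ is a permutation of $N$ and $c'_{H(i)}=c_i$ for all $i$, then $\mu_i(c)\equiv_{c_i}\mu_{H(i)}(c')$ for all $i$.
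\item \textbf{Envy Freeness}: $\mu_i(c)\succeq_{c_i}\mu_j(c)$ for all $c$, $i$ and $j$.
\item \textbf{Weak Equal Treatment}: if $c_{io}=c_{jo}=1$ for some object $o$, then $\ell_i(c)=\ell_j(c)$.
\end{itemize}
The last property follows from anonymity, by exchanging $i$ and $j$. It also follows from envy freeness, applied to both agents.

\section{Cap Rules for Dividing Chances}\label{sec:caps}

We start with one object. A \emph{rationing rule} is a map $\varphi:[0,1]^N\to[0,1]^N$ with
\[
\varphi(x)\leq x\qquad\text{and}\qquad\sum_i\varphi_i(x)=\min\Bigl(1,\sum_ix_i\Bigr).
\]
The \emph{cap} of agent $i$ is $\kappa_i(x_{-i})=\varphi_i(1,x_{-i})$, the amount she gets when she asks for everything. The others get at most their demands, so
\begin{equation}\label{eq:capres}
\kappa_i(x_{-i})\geq1-\sum_{j\neq i}x_j.
\end{equation}

\begin{definition}\label{def:cap}
A rationing rule is a \emph{cap rule} if, for all $x$ and $i$,
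\begin{itemize}
\item[(C)] $\varphi_i(x)=\min(x_i,\kappa_i(x_{-i}))$, and
\item[(M)] $\varphi_j(x'_i,x_{-i})\geq\varphi_j(x)$ whenever $j\neq i$ and $x'_i\leq x_i$.
\end{itemize}
\end{definition}

Given (C), condition (M) says that all caps are nonincreasing functions. The two conditions are the excess demand counterparts of strategy proofness and replacement monotonicity in the one-commodity model of \cite{BJN}.

\begin{example}\label{ex:rules}
The \emph{uniform rule} is $U_i(x)=\min(x_i,\lambda(x))$, where $\lambda(x)$ is the largest $\lambda\in[0,1]$ with $\sum_j\min(x_j,\lambda)\leq1$. The function $\lambda$ is nonincreasing, which gives (M). For (C), let $\kappa=\lambda(1,x_{-i})$, so that $\kappa\leq\lambda(x)$. If $x_i\leq\kappa$, then $U_i(x)=x_i$. If $x_i>\kappa$, then $\sum_j\min(x_j,\lambda)$ equals $1$ at $\lambda=\kappa$ and exceeds $1$ for larger $\lambda$, so $U_i(x)=\kappa$.

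With $N=\{1,\dots,n\}$, the \emph{serial rule} $\varphi_i(x)=\min\bigl(x_i,(1-\sum_{j<i}x_j)^+\bigr)$ is also a cap rule.
\end{example}

Call a matrix $v$ \emph{admissible} for $c$ if $0\leq v\leq c$ and $\sum_iv_{io}=\min(1,\sum_ic_{io})$ for all $o$. A \emph{completion} of $v$ is a random matching $P\geq v$. Completions exist. Indeed, the row deficits $\rho_i=1-\sum_ov_{io}$ and the column deficits $\sigma_o=1-\sum_iv_{io}$ are nonnegative and have the same total $T$, and if $T>0$ we may add $\rho_i\sigma_o/T$ to each entry.

For any completion $P$ we have $P_{\col o}=v_{\col o}\leq c_{\col o}$ if $o\in ED(c)$, and $P_{\col o}\geq v_{\col o}=c_{\col o}$ otherwise. Hence $P$ is efficient and
\begin{equation}\label{eq:overlap}
\min(c_{io},P_{io})=v_{io}\quad\text{for all $i$ and $o$}.
\end{equation}
In particular, welfare does not depend on which completion is chosen.

\begin{definition}
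Let $(\varphi^o)_{o\in A}$ be rationing rules. A mechanism $\mu$ is \emph{based on} $(\varphi^o)_{o\in A}$ if, for every profile $c$, $\mu(c)$ is a completion of the matrix with columns $\varphi^o(c_{\col o})$. Equivalently, $\mu$ is efficient and $\mu_{\col o}(c)=\varphi^o(c_{\col o})$ whenever $o\in ED(c)$.
\end{definition}

Different objects may have different rules, and the completion may depend on the profile in any way. The URC mechanisms of \cite{Ram} are based on the uniform rule, meaning that $\varphi^o=U$ for all $o$. They complete the matrix by going through agents and objects in fixed orders. The water filling mechanism of \cite{KSSY} is also based on the uniform rule.

\begin{proposition}\label{prop:suff}
Let $\mu$ be based on rationing rules $(\varphi^o)_{o\in A}$.
\begin{itemize}
\item[i)] If all the rules satisfy \textup{(M)}, then $\mu$ is efficient, replacement monotonic and non-bossy.
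\item[ii)] If all of them are cap rules, then for every $S\subseteq N$ and all profiles $c,c'$ that agree outside $S$,
\[
\sum_{i\in S}\dd(c_i,\mu_i(c))\leq\sum_{i\in S}\dd(c_i,\mu_i(c')).
\]
In particular $\mu$ is strategy proof and group strategy proof.
\item[iii)] If all of them are the uniform rule, then $\mu$ is anonymous, envy free, and welfare equivalent to URC.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:caps}.
\end{proof}

For the uniform rule, these conclusions are essentially contained in \cite{Ram} and \cite{KSSY}. Part ii) extends the object-by-object comparison in \cite[Proposition 5]{KSSY} to arbitrary cap rules.

\section{Characterizing Cap Rules and URC}\label{sec:char}

We now prove a converse to Proposition~\ref{prop:suff}. As in \cite{Ram}, we treat profiles with one excess demand object first and then reduce the general case to them. The difficulty lies in the reduction, because replacement monotonicity is silent when the set $ED(c)$ changes. This is the point at which \cite{Ram} uses non-bossiness and in-betweenness. We instead follow the loss of a single agent, and arrange that \emph{she} makes every move that changes $ED(c)$. Her own moves are controlled by \eqref{eq:lip}, and those of the others by replacement monotonicity.

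In the next three lemmas, $\mu$ is a strategy proof, efficient and replacement monotonic mechanism.

\begin{itemize}
\item[Step 1.] We extend replacement monotonicity to simultaneous changes by several agents.
\end{itemize}

\begin{lemma}\label{lem:path}
Suppose $ED(c)=ED(c')=D$ and $c'_{\col o}\leq c_{\col o}$ for all $o\in D$. If agent $j$ has $c'_{jo}=c_{jo}$ for all $o\in D$, then $\ell_j(c')\leq\ell_j(c)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:char}.
\end{proof}

The case in which the columns in $D$ do not change corresponds to Lemmas 4.1 and 4.2 of \cite{Ram}.

\begin{itemize}
\item[Step 2.] From the profiles at which only $a$ is in excess demand, we extract a cap rule for $a$.
\end{itemize}

\begin{lemma}\label{lem:single}
For each $a\in A$ there is a unique rationing rule $\varphi^a$ such that $\mu_{\col a}(c)=\varphi^a(c_{\col a})$ whenever $ED(c)=\{a\}$. It is a cap rule.
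\end{lemma}
\begin{proof}
See Appendix~\ref{app:char}.
\end{proof}

\begin{itemize}
\item[Step 3.] We show that the caps $\kappa^a_i$ of $\varphi^a$ bind at every profile. An agent who exceeds her cap can report a lottery of full support near her allocation, and is then almost satisfied. She remains so while the others bring the excess demand for all objects except $a$ close to zero. She can then remove what is left of it by a small move of her own, and Step 2 gives a contradiction.
\end{itemize}

\begin{lemma}\label{lem:bound}
For every profile $c$, agent $i$ and object $a$, we have $\mu_{ia}(c)\leq\kappa^a_i\bigl((c_{ja})_{j\neq i}\bigr)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:char}.
\end{proof}

\begin{itemize}
\item[Step 4.] Since every object is fully allocated, these upper bounds determine the outcome on $ED(c)$.
\end{itemize}

\begin{theorem}\label{thm:structure}
A mechanism is strategy proof, efficient and replacement monotonic if and only if it is based on a family of cap rules. The family is unique, and every such mechanism is non-bossy and group strategy proof.
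\end{theorem}
\begin{proof}
Let $\mu$ have the three properties, and let $a\in ED(c)$. Same-sidedness, Lemma~\ref{lem:bound} and (C) give $\mu_{ia}(c)\leq\varphi^a_i(c_{\col a})$ for all $i$. Both sides sum to $1$ over $i$, so equality holds. Thus $\mu$ is based on $(\varphi^a)_{a\in A}$. Uniqueness is part of Lemma~\ref{lem:single}. The converse and the last assertion follow from Proposition~\ref{prop:suff}.
\end{proof}

\begin{theorem}\label{thm:URC}
A mechanism is strategy proof, efficient, replacement monotonic and satisfies weak equal treatment if and only if it is based on the uniform rule. In that case, for every profile $c$ and agent $i$,
\[
\mu_{ia}(c)=U_i(c_{\col a})\ \text{ for all }a\in ED(c),\qquad\text{and}\qquad\mu_i(c)\equiv_{c_i}URC_i(c).
\]
The same equivalence holds with anonymity or envy freeness in place of weak equal treatment.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:char}.
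\end{proof}

\begin{remark}
The two deleted properties are superfluous for different reasons. Non-bossiness is implied by the others. For $n\geq3$ in-betweenness is not implied (Example~\ref{ex:IB}), but it restricts only the choice of the completion, which has no effect on welfare.
\end{remark}

\section{Logical Relationship between Properties}\label{sec:logic}

Throughout this section $n\geq3$. Fix two objects $a\neq b$, and let $F=A\setminus\{a,b\}$.

For an admissible matrix $v$, consider the completions $P$ that minimize $\sum_iP_{ib}^2$. They form a nonempty compact convex set. Let $\Gamma(v)$ be the unique member of this set that minimizes $\sum_{i,o}P_{io}^2$. Thus $\Gamma$ first makes the shares of $b$ as even as possible and then breaks ties symmetrically.

\subsection{The Transfer Mechanism}

The mechanism below follows the second policy of the introduction: an agent who holds most of $b$ may have to give up some of $a$. The transfer takes place only as far as \emph{all} the other agents can be raised to a common share of $a$. As a result, no recipient can alter the transfer without altering her own share, and the mechanism is non-bossy.

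\begin{itemize}
\item \textbf{Phase 1}: Let $w$ be the matrix with columns $U(c_{\col o})$, and put $z_{io}=1-\sum_{j\neq i}w_{jo}$.
\item \textbf{Phase 2}: For each agent $i$ let $m_i=\max(\alpha_i,\beta_i,\gamma_i)$, where
\[
\alpha_i=\frac2n(1-w_{ib}),\qquad
\beta_i=1-(n-1)\min_{j\neq i}c_{ja},\qquad
\gamma_i=1-w_{ib}-\sum_{o\in F}z_{io}.
\]
Call $i$ a \emph{donor} if $m_i<\min(c_{ia},1/n)$. If there is no donor, let $v=w$. If $i$ is a donor, let $v$ agree with $w$ outside column $a$, and set
\[
v_{ia}=m_i,\qquad v_{ja}=t:=\frac{1-m_i}{n-1}\quad\text{for }j\neq i.
\]
\item \textbf{Phase 3}: The outcome is $TR(c)=\Gamma(v)$.
\end{itemize}

A donor has $\alpha_i<1/n$, that is, $w_{ib}>1/2$. So there is at most one. If $i$ is the donor, then $0\leq m_i<c_{ia}$, and $m_i\geq\beta_i$ gives $t\leq c_{ja}$ for $j\neq i$. Hence $a\in ED(c)$ and $v$ is admissible, so the mechanism is well defined.

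The number $\alpha_i$ is the donor's target share. The bound $\beta_i$ keeps the recipients within their demands. The bound $\gamma_i$ ensures that the donor's lottery can be completed without giving her more of $b$.

\begin{example}
At profile \eqref{eq:nurses}, URC gives nurse 1 her ideal lottery. Under $TR$ she is the donor, with $m_1=2/9$. In the order $a,b,e$,
\[
TR_1(c)=\bigl(\tfrac29,\tfrac23,\tfrac19\bigr),\qquad TR_2(c)=TR_3(c)=\bigl(\tfrac7{18},\tfrac16,\tfrac49\bigr).
\]
If nurse 2 changes her ideal to $(\frac13,0,\frac23)$, then $a$ remains the only excess demand object, but $\beta_1=1/3$ and the transfer disappears. The share of nurse 3 in $a$ falls to $1/3$, in violation of replacement monotonicity.
\end{example}

\begin{theorem}\label{thm:transfer}
For every $n\geq3$, the mechanism $TR$ is strategy proof, efficient, non-bossy, in-between, anonymous and envy free. It is not welfare equivalent to URC.
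\end{theorem}
\begin{proof}
See Appendix~\ref{app:logic}.
\end{proof}

\subsection{The Remaining Properties}

We use three more mechanisms. The first two are taken from \cite{Ram}, up to the choice of completion.
\begin{itemize}
\item \emph{Equal division} gives every agent $1/n$ of every object.
\item The \emph{serial mechanism} applies the serial rule of Example~\ref{ex:rules} to each object and completes by $\Gamma$.
\item The \emph{two-tier mechanism} serves demands of at least $1/n$ before smaller ones. For $\theta\in[0,2]$, let $f(s,\theta)=\min(s,\theta)$ if $s\geq1/n$, and $f(s,\theta)=\min(s,(\theta-1)^+)$ if $s<1/n$. Let $\theta(x)$ be the largest $\theta$ with $\sum_if(x_i,\theta)\leq1$. The mechanism applies $\varphi_i(x)=f(x_i,\theta(x))$ to each object and completes by $\Gamma$.
\end{itemize}

\begin{proposition}\label{prop:others}
For $n\geq3$, these three mechanisms have the properties marked $\checkmark$ in Table~\ref{tab}, and none of them is welfare equivalent to URC.
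\end{proposition}
\begin{proof}
See Appendix~\ref{app:logic}.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Mechanism & SP & PF & RM & NB & IB & ANO\\ \hline
Two-tier & $\times$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$\\ \hline
Equal division & $\checkmark$ & $\times$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$\\ \hline
Transfer & $\checkmark$ & $\checkmark$ & $\times$ & $\checkmark$ & $\checkmark$ & $\checkmark$\\ \hline
Serial & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\times$\\ \hline
\end{tabular}
\caption{Four mechanisms that are not welfare equivalent to URC ($n\geq3$). The columns are strategy proofness, efficiency, replacement monotonicity, non-bossiness, in-betweenness and anonymity. Each $\times$ follows from the rest of its row and Theorem~\ref{thm:URC}.}
\label{tab}
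\end{table}

Theorem~\ref{thm:URC} and the table together give the following.

\begin{corollary}\label{cor:subsets}
Let $n\geq3$. A subset of the six properties in Table~\ref{tab} forces welfare equivalence to URC if and only if it contains strategy proofness, efficiency, replacement monotonicity and anonymity.
\end{corollary}

\section{Concluding Remarks and Further Work}\label{sec:concl}

Replacement monotonicity refers only to overall welfare. Nevertheless, in a strategy proof and efficient mechanism it separates the division of chances into independent one-object problems. Fairness is needed only to select the uniform rule in each of them. For $n\geq3$, non-bossiness and in-betweenness do not produce this separation.

We leave two questions open. The first is to describe all strategy proof, efficient and envy free mechanisms, a class that contains URC, QP and $TR$. The second is to decide for which $n$ group strategy proofness can take the place of replacement monotonicity in Theorem~\ref{thm:URC}.

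\section{Appendix}\label{sec:app}

\subsection{Examples}

\begin{example}\label{ex:QP}
The QP mechanism of \cite{KSSY} selects the same-sided random matching with the least sum of squared entries. We check that it is neither non-bossy nor replacement monotonic. With objects $a,b,e$, let
\[
c_1=(1,0,0),\qquad c_2=(\tfrac12,\tfrac12,0),\qquad c_3=(0,0,1),\qquad c'_3=(0,\tfrac12,\tfrac12).
\]
At both $c$ and $c'=(c'_3,c_{-3})$, only $a$ is in excess demand, and agent 3 receives her reported ideal. At $c$, agents 1 and 2 each receive $(\frac12,\frac12,0)$. At $c'$, same-sidedness leaves them the rows $(1-s,0,s)$ and $(s,\frac12,\frac12-s)$ with $0\leq s\leq\frac12$, and the sum of squares is least at $s=3/8$. So agent 3 lowers agent 2's share of $a$ from $1/2$ to $3/8$, while her own demand for $a$ and her share of it stay at zero.
\end{example}

\begin{example}\label{ex:IB}
Let $n\geq3$, and let $c_{ia}=1$ for all $i$. A mechanism based on the uniform rule may choose equal division at $c$. The lottery $c'_1=(a:1-\frac1n,\ b:\frac1n)$ is then between $c_1$ and $\mu_1(c)$. At $(c'_1,c_{-1})$ the mechanism may give agent 1 the lottery $(a:\frac1n,\ b:1-\frac1n)$ and divide the rest equally. Her share of any third object falls from $1/n$ to $0$, although her ideal for it is unchanged. This violates in-betweenness.
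\end{example}

\subsection{Proofs for Section~\ref{sec:caps}}\label{app:caps}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
i) Efficiency was shown in Section~\ref{sec:caps}. Replacement monotonicity follows from \eqref{eq:loss} by applying (M) to each $o\in ED(c)$.

For non-bossiness, let $c'=(c'_i,c_{-i})$, $o\in ED(c)$ and $\mu_{io}(c')=\mu_{io}(c)$. The other agents' shares of $o$ all move weakly in one direction. If $o\in ED(c')$, this is (M). Otherwise $\mu_{jo}(c')\geq c_{jo}\geq\mu_{jo}(c)$ for all $j\neq i$. Since the total of these shares is unchanged, none of them moves.

ii) Fix $o$, and write $\varphi=\varphi^o$, $x=c_{\col o}$, $x'=c'_{\col o}$ and $p=\mu_{\col o}(c')$. By \eqref{eq:overlap}, it suffices to prove
\begin{equation}\label{eq:coal}
\sum_{i\in S}\min(x_i,p_i)\leq\sum_{i\in S}\varphi_i(x)
\end{equation}
and then sum over $o$. If $o\notin ED(c)$, then $\varphi(x)=x$ and \eqref{eq:coal} is clear. Let $o\in ED(c)$, so that the right side equals $1-\sum_{j\notin S}\varphi_j(x)$.

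If $o\notin ED(c')$, then $p_j\geq x_j\geq\varphi_j(x)$ for $j\notin S$, and \eqref{eq:coal} follows. If $o\in ED(c')$, then $p=\varphi(x')$. Put $y_i=\min(x_i,p_i)$ for $i\in S$ and $y_j=x_j$ for $j\notin S$. Then $y\leq x$ and $y\leq x'$. For $i\in S$ we have $\kappa_i(y_{-i})\geq\kappa_i(x'_{-i})\geq p_i\geq y_i$, so $\varphi_i(y)=y_i$. For $j\notin S$, (M) gives $\varphi_j(y)\geq\varphi_j(x)$. Therefore
\[
\sum_{i\in S}y_i\leq1-\sum_{j\notin S}\varphi_j(y)\leq1-\sum_{j\notin S}\varphi_j(x).
\]

iii) By \eqref{eq:overlap}, $u(c_i,\mu_i(c))=\sum_oU_i(c_{\col o})$. This gives anonymity and welfare equivalence to URC. For envy freeness it suffices to note that, for all $i$, $j$ and $o$,
\begin{equation}\label{eq:ef}
\min(c_{io},\mu_{jo}(c))\leq U_i(c_{\col o}).
\end{equation}
Indeed, the right side is $c_{io}$ if $o\notin ED(c)$, and $\mu_{jo}(c)\leq\lambda(c_{\col o})$ if $o\in ED(c)$.
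\end{proof}

\subsection{Proofs for Section~\ref{sec:char}}\label{app:char}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
If $D=\emptyset$, all losses are zero. Assume $D\neq\emptyset$, so that some object is in excess supply.

A \emph{move} is a change of one agent's lottery that keeps the excess demand set equal to $D$ and does not raise her ideal for any object of $D$. By strategy proofness and replacement monotonicity, a move does not increase the loss of any other agent. Call a move \emph{neutral} if it leaves the mover's ideals on $D$ unchanged. The reverse of a neutral move is also a move, so a neutral move preserves the losses of the other agents. By \eqref{eq:loss} it preserves the total loss, and hence the mover's loss too.

Suppose $o$ is unanimous at $c$. An agent with a positive ideal for $o$ can shift a small amount from $o$ to an excess supply object, so that both objects end up in excess supply. This is a neutral move. Repeating it, and doing the same at $c'$, we may assume that all objects outside $D$ are in excess supply at both profiles.

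Now let $c^\tau=(1-\tau)c+\tau c'$ for $\tau\in[0,1]$. There is $\eta>0$ such that the column sums of every $c^\tau$ are at least $1+\eta$ on $D$ and at most $1-\eta$ outside $D$. Choose an integer $K>n/\eta$. For $k=0,\dots,K-1$, pass from $c^{k/K}$ to $c^{(k+1)/K}$ by changing one row at a time. The column sums stay within $n/K<\eta$ of those of $c^{k/K}$, so each change is a move. The moves of agent $j$ are neutral. Thus $\ell_j$ never increases on the way from $c$ to $c'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
For $x\in[0,1]^N$, let $\hat c(x)$ be the profile in which agent $i$ puts $x_i$ on $a$ and $(1-x_i)/(n-1)$ on every other object. If $\sum_ix_i>1$, then $ED(\hat c(x))=\{a\}$. So we are forced to define
\[
\varphi^a(x)=\mu_{\col a}(\hat c(x))\ \text{ if }\sum_ix_i>1,\qquad\varphi^a(x)=x\ \text{ otherwise}.
\]
This is a rationing rule by same-sidedness.

If $ED(c)=\{a\}$, then $\ell_j(c)=c_{ja}-\mu_{ja}(c)$ for all $j$. Applying Lemma~\ref{lem:path} in both directions to $c$ and $\hat c(c_{\col a})$ gives $\mu_{\col a}(c)=\varphi^a(c_{\col a})$. Condition (M) follows from the same lemma when the reduced demands still sum to more than $1$. When they do not, all of them are met and (M) is clear.

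For (C), fix $i$ and $x_{-i}$. Put $r=1-\sum_{j\neq i}x_j$ and $h(s)=\varphi^a_i(s,x_{-i})$ for $s\in[0,1]$. The function $h$ has three properties.
\begin{itemize}
\item \emph{It is nondecreasing.} As $s$ rises, the total allocated weakly rises, and by (M) the others' amounts weakly fall.
\item \emph{It is continuous.} For $s\leq r$ we have $s-h(s)=0$. For $s>r$ we have $s-h(s)=\ell_i(\hat c(s,x_{-i}))$, which is continuous in $s$ by \eqref{eq:lip} and lies in $[0,s-r]$ by \eqref{eq:loss}.
\item \emph{It satisfies $h(h(s))=h(s)$.} This is clear if $h(s)\leq r$. Otherwise $s>r$. Let $c=\hat c(s,x_{-i})$ and $c'=(\mu_i(c),c_{-i})$. Since $c'_{ia}=h(s)>r$, object $a$ is in excess demand at $c'$. No other object is, because $c'_{\col o}\leq\mu_{\col o}(c)$ for $o\neq a$. Hence $\ell_i(c')=h(s)-h(h(s))$, and this loss is zero by \eqref{eq:lip}.
\end{itemize}
Since $h(0)=0$, the range of $h$ is $[0,h(1)]$, and $h$ is the identity on its range. By monotonicity $h$ is constant on $[h(1),1]$. So $h(s)=\min(s,h(1))$, which is (C).
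\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
Write $p=\mu_i(c)$ and $\kappa=\kappa^a_i((c_{ja})_{j\neq i})$. Suppose that $p_a>\kappa$, and choose $\varepsilon>0$ with $p_a>\kappa+3\varepsilon$. We change the profile three times. The other agents' ideals for $a$ stay fixed throughout.

\emph{Agent $i$ moves near her allocation.} Let $q_o=(1-\varepsilon)p_o+\varepsilon/n$ for all $o$, and let $c^1=(q,c_{-i})$. Then $q_a>\kappa+2\varepsilon$, and \eqref{eq:lip} gives $\ell_i(c^1)\leq L(q,p)\leq\varepsilon$. Put $D=ED(c^1)$. By \eqref{eq:capres}, $a\in D$.

\emph{The others reduce their demands.} For $o\in D\setminus\{a\}$ let
\[
\eta_o=\min\Bigl(\frac\varepsilon n,\ \sum_jc^1_{jo}-1\Bigr)>0.
\]
Lower the entries of the agents $j\neq i$ in column $o$ until the column sums to $1+\eta_o$. This is possible because $q_o\leq1$. Each of these agents places the mass she has removed on the objects $o'\notin D$, in proportion to their slacks $1-\sum_lc^1_{lo'}$. The total slack equals $\sum_{o\in D}(\sum_jc^1_{jo}-1)$, which exceeds the total mass removed. So the resulting profile $c^2$ has $ED(c^2)=D$. By Lemma~\ref{lem:path}, $\ell_i(c^2)\leq\varepsilon$.

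\emph{Agent $i$ removes the remaining excess.} Obtain $q'$ from $q$ by shifting $\eta_o$ from each $o\in D\setminus\{a\}$ to $a$. This is a lottery because $\eta_o\leq\varepsilon/n\leq q_o$, and $L(q',q)\leq\varepsilon$. For $c^3=(q',c^2_{-i})$, inequality \eqref{eq:lip} gives $\ell_i(c^3)\leq2\varepsilon$.

But $ED(c^3)=\{a\}$, so Lemma~\ref{lem:single} gives
\[
\ell_i(c^3)=q'_a-\min(q'_a,\kappa)\geq q_a-\kappa>2\varepsilon,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:URC}]
By Proposition~\ref{prop:suff}, a mechanism based on the uniform rule has all the properties named in the theorem and is welfare equivalent to URC. Anonymity and envy freeness each imply weak equal treatment, so it suffices to prove the converse under weak equal treatment.

By Theorem~\ref{thm:structure}, $\mu$ is based on cap rules $\varphi^a$. Weak equal treatment at the profile $\hat c(x)$ shows that $\varphi^a_i(x)=\varphi^a_j(x)$ whenever $x_i=x_j=1$. We prove $\varphi^a(x)=U(x)$ by induction on the number of coordinates of $x$ below $1$, in the spirit of Ching \cite{Ching}. For each $i$ with $x_i<1$, condition (C) for both rules and the induction hypothesis give
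\[
\varphi^a_i(x)=\min\bigl(x_i,\varphi^a_i(1,x_{-i})\bigr)=\min\bigl(x_i,U_i(1,x_{-i})\bigr)=U_i(x).
\]
The two rules allocate the same total, and both divide what remains equally among the agents with $x_i=1$, if there are any. So they agree on those agents as well. This last argument alone settles the base case $x=(1,\dots,1)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:logic}}\label{app:logic}

\begin{lemma}\label{lem:gamma}
Let $v$ be admissible for $c$, and let $P=\Gamma(v)$.
\begin{itemize}
\item[i)] If $P_{ib}>\max(v_{ib},1/2)$, then $P_{io}=1-\sum_{j\neq i}v_{jo}$ for all $o\neq b$.
\item[ii)] Let $c'=(c'_k,c_{-k})$ with $c'_k$ between $c_k$ and $P_k$. Then $ED(c')\subseteq ED(c)$. If $v'$ is admissible for $c'$ and agrees with $v$ on the columns in $ED(c)$, then $\Gamma(v')=P$.
\end{itemize}
\end{lemma}
\begin{proof}
i) Otherwise $P_{jo}>v_{jo}$ for some $j\neq i$ and $o\neq b$. Let $i$ give $j$ a small amount of $b$ in exchange for the same amount of $o$. The result is still a completion of $v$. Since $P_{jb}<1/2<P_{ib}$, the sum of squares in column $b$ falls, contrary to the definition of $\Gamma$.

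ii) For $o\notin ED(c)$ we have $v_{\col o}=c_{\col o}\leq c'_{\col o}\leq P_{\col o}$. So $o\notin ED(c')$ and $v'_{\col o}=c'_{\col o}$. It follows that $v\leq v'\leq P$. The completions of $v'$ therefore form a subset of the completions of $v$, and this subset contains $P$. Hence $P$ is selected again.
\end{proof}

We also need the following invariance property of a rationing rule:
\begin{itemize}
\item[(I)] if $\varphi_i(x)\leq x'_i\leq x_i$, then $\varphi(x'_i,x_{-i})=\varphi(x)$.
\end{itemize}
Every cap rule satisfies (I). Agent $i$'s amount is unchanged by (C), the others' amounts do not fall by (M), and the total does not rise.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Write $P=TR(c)$. Whenever a second profile $c'=(c'_k,c_{-k})$ is involved, primes mark the quantities computed at $c'$. We begin with three facts that hold at every profile.

\begin{itemize}
\item[(T1)] \emph{If $\beta_i<1/n$, then $w_{ia}=\min(c_{ia},1/n)$. If $i$ is the donor, then $v_{ia}<w_{ia}$, and $v_{ja}>w_{ja}$ for $j\neq i$.}

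The inequality $\beta_i<1/n$ says that all others demand more than $1/n$ of $a$, so the uniform cap of $i$ is $1/n$. For a donor this gives $w_{ia}>m_i$. If $\lambda(c_{\col a})\geq t$, column $a$ of $w$ would sum to more than $m_i+(n-1)t=1$. So $w_{ja}\leq\lambda(c_{\col a})<t$.

\item[(T2)] \emph{If $i$ is the donor, then $c_{ib}>1/2$, and $c_{jb}<1/2$ for $j\neq i$.}

We have $\min(c_{ib},\lambda(c_{\col b}))=w_{ib}>1/2>w_{jb}$, which forces $w_{jb}=c_{jb}$.

\item[(T3)] \emph{If $i$ is the donor, then $P_{ib}=w_{ib}$.}

Otherwise Lemma~\ref{lem:gamma} i) gives $P_{io}=z_{io}$ for $o\in F$. Then $m_i=P_{ia}=1-P_{ib}-\sum_{o\in F}z_{io}<\gamma_i$, which is impossible.
\end{itemize}

\noindent\textbf{Efficiency and anonymity.} The outcome is a completion of an admissible matrix, so it is efficient. All three phases commute with permutations of the agents.

\medskip
\noindent\textbf{Failure of welfare equivalence.} Let $c_1=(a:\frac1n,\ b:1-\frac1n)$, and let $c_{ja}=1$ for $j\neq1$. URC gives agent 1 her ideal. Here $\alpha_1=2/n^2<1/n$, $\beta_1=2-n<0$ and $\gamma_1=\frac1n-(n-2)<0$. So she is the donor and receives only $2/n^2$ of $a$.

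\medskip
\noindent\textbf{Envy freeness.} Inequality \eqref{eq:ef} applies to every column that Phase 2 leaves unchanged. If Phase 2 changes column $a$, the recipients hold its largest entry $t$. So an agent $i$ who is not the donor has $\min(c_{io},P_{jo})\leq v_{io}$ for all $j$ and $o$, and envies nobody.

Let $i$ be the donor, and let $j\neq i$. Using \eqref{eq:ef} on $F$ and $P_{jb}\leq1-w_{ib}$, we get
\[
u(c_i,P_j)-u(c_i,P_i)\leq(t-m_i)-(2w_{ib}-1).
\]
The right side is at most zero, because
\[
t-m_i=\frac{1-nm_i}{n-1}\leq\frac{1-n\alpha_i}{n-1}=\frac{2w_{ib}-1}{n-1}.
\]

\medskip
\noindent\textbf{Non-bossiness.} We prove a stronger statement, one column at a time:
\begin{equation}\label{eq:colNB}
\text{if $o\in ED(c)$ and $P'_{ko}=P_{ko}$, then $P'_{\col o}=P_{\col o}$.}
\end{equation}
The agents $j\neq k$ hold the same total of $o$ at both profiles. If $o\notin ED(c')$, then $P'_{jo}\geq c_{jo}\geq P_{jo}$ for all of them, and equality follows. Assume $o\in ED(c')$, so that the roles of $c$ and $c'$ are symmetric.

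Suppose first that $o\neq a$, or that no agent other than $k$ is a donor at either profile. Then at each profile there is a number $\lambda$ such that every $j\neq k$ receives $\min(c_{jo},\lambda)$. (If $o=a$ and $k$ is the donor, take $\lambda=t$.) Two vectors of this form are ordered entrywise, so they coincide if their sums do.

In the remaining case $o=a$, and by symmetry we may assume that some $i\neq k$ is the donor at $c$. Then $P'_{ka}=P_{ka}=t$. Since $c'_{ib}=c_{ib}>1/2$, (T2) shows that only $i$ can be the donor at $c'$. If she is, then $t'=t$ and the columns coincide. If there is no donor at $c'$, then $\lambda(c'_{\col a})\geq t$. In that case every $j\neq i$ receives at least $t$ at $c'$, and $i$ receives at least $\min(c_{ia},t)>m_i$. The column would sum to more than $1$, which is impossible.

\medskip
\noindent\textbf{Strategy proofness.} Let agent $k$ have ideal $c_k$ and report $c'_k$, and put $q=P'_k$. Let $\kappa^o$ be her cap for $o$ under the uniform rule. It is the same at $c$ and $c'$, and $w_{ko}=\min(c_{ko},\kappa^o)$. We have
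\begin{equation}\label{eq:qcap}
q_o\leq\kappa^o,\quad\text{unless $o=a$ and an agent other than $k$ is the donor at $c'$.}
\end{equation}
For $o\notin ED(c')$ this follows from \eqref{eq:resid} and \eqref{eq:capres}. For $o\in ED(c')$ it follows from $q_o=v'_{ko}\leq w'_{ko}$, where we use (T1) if $k$ is the donor. Consequently
\[
\delta_o:=w_{ko}-\min(c_{ko},q_o)\geq0\qquad\text{for all }o\neq a.
\]
Put $s=\min(c_{ka},q_a)$. By \eqref{eq:overlap}, the misreport is unprofitable exactly when
\begin{equation}\label{eq:goal}
s-v_{ka}\leq\sum_{o\neq a}\delta_o.
\end{equation}
We may therefore assume $s>v_{ka}$.

\smallskip
\emph{Case 1: $k$ is the donor at $c$.} Then $q_a>m_k\geq\beta_k=\beta'_k$, and $\beta'_k<1/n$. By (T2), no other agent is the donor at $c'$. Also $a\in ED(c')$, since otherwise \eqref{eq:resid} would give $q_a\leq\beta_k$. By (T1), whether or not $k$ is the donor at $c'$, we have $q_a=\min(c'_{ka},1/n,m'_k)$. Hence
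\begin{equation}\label{eq:qa}
q_a\leq1/n\qquad\text{and}\qquad q_a\leq\max(\alpha'_k,\gamma'_k).
\end{equation}

If $q_a\leq\frac2n(1-q_b)$, then \eqref{eq:goal} follows from
\[
0<s-v_{ka}\leq q_a-\alpha_k\leq\tfrac2n(w_{kb}-q_b)\leq\delta_b.
\]

Suppose instead that $q_a>\frac2n(1-q_b)$. Then $q_b>1/2$ by \eqref{eq:qa}. We claim that $q_o=z'_{ko}$ for all $o\in F$. If $q_b>w'_{kb}$, this is Lemma~\ref{lem:gamma} i). If $q_b=w'_{kb}$, then $q_a>\alpha'_k$, so \eqref{eq:qa} gives $q_a\leq\gamma'_k$. This says that $\sum_{o\in F}q_o\geq\sum_{o\in F}z'_{ko}$. Since $P'\geq v'$ implies $q_o\leq z'_{ko}$ for each $o\in F$, the claim follows.

Put $r_o=1-\sum_{j\neq k}c_{jo}$. Then $z'_{ko}\geq r_o$, so the claim gives
\[
L(c_k,q)\geq\sum_{o\in F}(r_o-c_{ko})^+.
\]
Under truthful reporting, $P_{ka}\leq c_{ka}$, and $P_{kb}\leq c_{kb}$ by (T3). For $o\in F$, same-sidedness and \eqref{eq:resid} give $P_{ko}\leq\max(c_{ko},r_o)$. Hence $L(c_k,P_k)\leq\sum_{o\in F}(r_o-c_{ko})^+$, and the misreport is unprofitable.

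\smallskip
\emph{Case 2: $k$ is not the donor at $c$.} By (T1), $s>v_{ka}\geq w_{ka}$. So both $c_{ka}$ and $q_a$ exceed $\kappa^a$. It follows that $a\in ED(c)$ and $w_{ka}=\lambda(c_{\col a})$. By \eqref{eq:qcap}, some $i\neq k$ is the donor at $c'$, and $q_a=t'$. Therefore
\[
c_{ja}\geq s>\lambda(c_{\col a})\qquad\text{for all }j\neq i.
\]
All agents $j\neq i$ thus receive $\lambda(c_{\col a})$ in Phase 1 at $c$, and $i$ receives no more than they do. So $w_{ia}\leq\min(c_{ia},1/n)$. By (T2), only $i$ can be the donor at $c$. Whether or not she is, we obtain
\[
1-(n-1)v_{ka}=v_{ia}\leq m_i.
\]
Put $y=1-(n-1)s$. Then $\beta_i\leq y<v_{ia}\leq m_i$, so $m_i=\max(\alpha_i,\gamma_i)$. Also $y\geq m'_i$, because $s\leq t'$. Hence
\begin{equation}\label{eq:gain}
(n-1)(s-v_{ka})=v_{ia}-y\leq\max(\alpha_i,\gamma_i)-m'_i.
\end{equation}

To bound the right side, we show that
\begin{equation}\label{eq:pay}
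P'_{io}-z_{io}\leq\delta_o\qquad\text{for all }o\neq a.
\end{equation}
We may assume $P'_{io}>z_{io}$. Then $P'_{jo}\geq w_{jo}$ for all $j\neq i,k$. Indeed, if $o\notin ED(c')$, then $P'_{jo}\geq c_{jo}$. If $o\in ED(c')$, then $w'_{io}=P'_{io}>z_{io}\geq w_{io}$, so $\lambda(c'_{\col o})>\lambda(c_{\col o})$ and $w'_{jo}\geq w_{jo}$. Consequently
\[
q_o\leq1-P'_{io}-\sum_{j\neq i,k}w_{jo}=w_{ko}-(P'_{io}-z_{io}),
\]
which proves \eqref{eq:pay}.

Next, $w'_{ib}-w_{ib}\leq\delta_b$. If the left side is positive, then $w_{ib}<c_{ib}$, so $b\in ED(c)$ and $z_{ib}=w_{ib}$. Since $P'_{ib}=w'_{ib}$ by (T3), the inequality is then \eqref{eq:pay} for $o=b$.

Finally, $m'_i\geq\alpha'_i$ and $m'_i=P'_{ia}=1-w'_{ib}-\sum_{o\in F}P'_{io}$. Therefore
\begin{align*}
\alpha_i-m'_i&\leq\tfrac2n(w'_{ib}-w_{ib})\leq\delta_b,\\
\gamma_i-m'_i&=(w'_{ib}-w_{ib})+\sum_{o\in F}(P'_{io}-z_{io})\leq\sum_{o\neq a}\delta_o.
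\end{align*}
Together with \eqref{eq:gain}, these inequalities give \eqref{eq:goal}.

\medskip
\noindent\textbf{In-betweenness.} Let $c'_k$ be between $c_k$ and $P_k$. We show that $P'=P$. By Lemma~\ref{lem:gamma} ii), it suffices to show that $v'$ and $v$ agree on the columns in $ED(c)$. For columns other than $a$, this is property (I) of the uniform rule. Suppose $a\in ED(c)$.

Betweenness gives $\ell_k(c)=L(c_k,c'_k)+L(c'_k,P_k)$. As $TR$ is strategy proof, \eqref{eq:lip} gives both $\ell_k(c')\leq L(c'_k,P_k)$ and $\ell_k(c)\leq L(c_k,c'_k)+\ell_k(c')$. So $\ell_k(c')=L(c'_k,P_k)$. In terms of overlaps, this reads
\[
\sum_ov'_{ko}=\sum_{o\in ED(c)}P_{ko}+\sum_{o\notin ED(c)}c'_{ko}.
\]
The terms with $o\neq a$ agree on the two sides, by (I) and because $ED(c')\subseteq ED(c)$. Hence $v'_{ka}=P_{ka}$. Since $c'_{\col a}\geq P_{\col a}$, column $a$ of $v'$ sums to $1$ and so equals $P'_{\col a}$. Now \eqref{eq:colNB} yields $v'_{\col a}=P_{\col a}=v_{\col a}$.
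\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:others}]
Equal division is constant and has identical rows, so it has the five marked properties. If $c$ is a permutation matrix, URC gives everybody her ideal and equal division does not.

The serial rule is a cap rule. So the serial mechanism is strategy proof, efficient, replacement monotonic and non-bossy by Proposition~\ref{prop:suff}. It is in-between by (I) and Lemma~\ref{lem:gamma} ii). If all agents want $a$ with certainty, agent 1 gets all of it, whereas URC gives her $1/n$.

For the two-tier mechanism, $f$ is nondecreasing in both arguments and continuous in $\theta$, with $f(s,0)=0$ and $f(s,2)=s$. So $\varphi$ is a rationing rule, $\theta(x)$ is nonincreasing in $x$, and (M) holds. Proposition~\ref{prop:suff} i) gives efficiency, replacement monotonicity and non-bossiness. The definition is symmetric in the agents, which gives anonymity.

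To verify (I), let $\varphi_i(x)\leq x'_i\leq x_i$. Since $\theta(x)\geq1/n$, an agent who demands at least $1/n$ receives at least $1/n$. So $x'_i$ lies in the same tier as $x_i$, and $f(x'_i,\theta(x))=\varphi_i(x)$. As $\theta(x'_i,x_{-i})\geq\theta(x)$, no agent's amount falls, while the total does not rise. Thus (I) holds, and Lemma~\ref{lem:gamma} ii) gives in-betweenness.

Finally, let $c_1=(a:\frac1{2n},\ b:1-\frac1{2n})$, and let $c_{ja}=1$ for $j\neq1$. URC gives agent 1 her ideal, while the two-tier mechanism gives her none of $a$.
\end{proof}

\end{document}
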